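# Trading State Exchange for Range in Network Realization Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a network realization function (NRF), sub-controllers exchange commands and measurements but no internal states. We determine what this restriction costs in communication range, for linear networks in which every node issues a command. Consider a class of bounded-degree graphs closed under node deletion. If it contains no deep binary trees, every stabilizing controller whose nodes share $k$ states with their neighbors is a closed-loop limit of stabilizing NRFs whose range depends only on $k$ and the class. Otherwise, no bounded range suffices for some fixed $k$. On doubling graphs range $O(k)$ is enough, and on grids this order is optimal.

Consequently, for locally coupled continuous-time plants on doubling graphs, NRFs of range $O(\varphi^{-1}\log\kappa\,\log(\kappa/\varepsilon))$ come within $\varepsilon$ per node of the centralized LQG cost. Here $\kappa$ and $\varphi$ are a condition number and a damping angle of the optimal loop. For a string of $N$ integrators and a total excess cost of $1/N$, the least NRF range is $\Theta(\log^2N)$, whereas sparse controllers and localized closed loops need range $\Omega(N^{2/3})$. Our bound on the sensitivity to communication errors grows with accuracy and conditioning, but does not otherwise depend on network size.

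**Index Terms**—Distributed control, network realization functions, communication range, Følner tilings.

## I. Introduction

### A. Scope of Work

Distributed controllers usually send internal states between nodes. This holds for structured realizations [4], [5] and for the implementations of System Level Synthesis (SLS) [3]. Sabău, Sperilă, Oară and Jadbabaie [1] proposed the NRF architecture, in which only commands and measurements are sent. They proved its internal stability and, for a fixed doubly coprime factorization (DCF) of the plant, obtained a convex design problem (see also [2]). They left unquantified *(a)* the performance lost by giving up state exchange and *(b)* the effect of the chosen DCF.

Existing guarantees of near-centralized performance rest on spatial decay. For discrete-time plants, Shin et al. [6] truncate the optimal gain, while Zhou and Matias [7] truncate the optimal closed loop. Both obtain range $O(\log(1/\varepsilon))$ under uniform stabilizability and detectability. The hidden constant is a decay length, and the bound on it in [6] is polynomial in the conditioning of the problem. In large strings and consensus networks, that conditioning deteriorates with the number of nodes.

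### B. Problem Statement and Contributions

We ask how far signals must travel for a law
$$u=\mathbf\Phi u+\mathbf\Gamma y$$
to match a controller that exchanges states, or a centralized one. Assuming that every node issues a command, we prove the following.

1. **Simulation.** If the network splits into tiles that each have at least as many commands as states crossing their boundary, these states can be hidden in the commands. The range of the resulting NRF depends on the tile diameter alone, however accurate the approximation (Theorem III.1).
2. **Dichotomy.** In a bounded-degree class closed under node deletion, deep binary trees are the only obstruction to bounded range (Theorem III.4). On doubling graphs, $k$ shared states cost range $O(k)$, which is sharp on grids (Theorem III.5).
3. **Near-centralized performance.** For locally coupled continuous-time plants on doubling graphs, with a fixed damping angle of the optimal loop, a range polylogarithmic in the conditioning suffices (Theorem IV.3). The nodes need not be identical.
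4. **Sharpness.** For a string of integrators that bound is attained. Sparse controllers, localized SLS and the program of [1] with a diagonal DCF all need polynomial range at the same accuracy (Theorem V.1).

Several ingredients have precedents. Signaling through slightly perturbed commands goes back to the nonlinear codes of [8], [9]; see [10] for recent work. Our code is linear and time-invariant, and is decoded locally. It uses the elimination of latent variables [11] and a counting argument similar to Tamari's proof of the Ore condition for amenable groups (see [12]).

The tiling argument follows the methods of [13], [14], and the link between binary trees and isoperimetry is known from [15], [16]. The approximation of the Riccati solution uses geometrically spaced shifts, as in [17], and Cayley transforms of the Hamiltonian, as in [18].

### C. Paper Structure

Section II defines the two architectures and Section III compares them. Section IV treats LQG control, Section V analyzes an example, and Section VI concludes. The longer proofs are in the Appendix.

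## II. General Setup and Technical Preliminaries

### A. Notation

The variable $\lambda$ belongs to the Laplace or the $\mathcal Z$-transform, and $\sigma$ is the derivative or the forward shift. Transfer function matrices (TFMs) are real-rational, and stable ones are proper. Put $q=1/(\lambda+1)$ in continuous time and $q=1/\lambda$ in discrete time. Polynomials in $q$ are stable, and
$$q(\lambda I-A)=I-q\bar A,$$
with $\bar A=A+I$ or $\bar A=A$, respectively. The symbol $\|\cdot\|$ denotes the spectral or the $\mathcal H_\infty$ norm, and $\|\cdot\|_2$ the $\mathcal H_2$ norm. If $\mathbf F$ has $n$ rows, then
$$\|\mathbf F\|\le\|q^{-1}\mathbf F\|,\qquad \|\mathbf F\|_2\le\sqrt n\,\|q^{-1}\mathbf F\|.\tag{1}$$

The network is an undirected graph $\mathcal G$ with $N$ nodes. For a set $S$ of nodes, $\mathcal N(S,r)$ is the set of nodes within distance $r$ of $S$, and $\partial S$ is the set of edges with exactly one end in $S$. Diameters are measured in $\mathcal G$. If all degrees are at most $\Delta$, with $\Delta\ge2$, then $|\mathcal N(v,r)|\le\Delta^{r+1}$. The graph is *$\nu$-doubling* if
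$$|\mathcal N(v,2r+1)|\le\nu|\mathcal N(v,r)|\quad\text{for all nodes }v\text{ and integers }r\ge0.$$
Its degrees are then smaller than $\nu$. Grids of a fixed dimension are doubling, with $\nu$ independent of their size.

Each component of each signal belongs to a node. A matrix or TFM has *range* $r$ if its entries vanish between nodes at distance greater than $r$.

### B. The Plant and NRF Implementations

The plant is
$$\sigma x=Ax+Bu+w,\qquad y=Cx+\zeta,\tag{2}$$
with TFM $\mathbf G=C(\lambda I-A)^{-1}B$. Throughout, **every node has at least one command**, that is, one component of $u$. No sparsity of (2) is assumed before Section IV. For a controller $u=\mathbf Ky$, let $\mathbf H(\mathbf K)$ be the closed-loop map from $(w,\zeta)$ to $(x,u)$.

**Definition II.1** (after [1]). An *NRF pair* of $\mathbf K$ consists of proper TFMs $\mathbf\Phi,\mathbf\Gamma$ such that $\mathbf\Phi$ has zero diagonal and $\mathbf K=(I-\mathbf\Phi)^{-1}\mathbf\Gamma$. It has range $r$ if both TFMs do. It is implemented as
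$$u=\mathbf\Phi(u+\delta_u)+\mathbf\Gamma y,$$
where $\delta_u$ is a communication error. It is *stabilizing* if the loop with (2) is well-posed and asymptotically stable whenever each row of $[\mathbf\Phi\ \ \mathbf\Gamma]$ is given its own stabilizable and detectable realization.

The negative feedback convention of [1] changes only the sign of $\mathbf\Gamma$.

### C. Controllers That Exchange States

**Definition II.2.** For $k\ge1$, a *$k$-exchange controller* is a system
$$\sigma\xi=A_K\xi+B_Ky,\qquad u=C_K\xi+D_Ky,\tag{3}$$
whose four matrices have range 1, and in which at most $k$ state components of each node appear in the equations of other nodes. The number of unshared components is arbitrary.

The loop (2), (3) reads
$$\underbrace{\begin{bmatrix}I-q\bar A&-qB&O&O\\-C&O&I&O\\O&O&-qB_K&I-q\bar A_K\\O&I&-D_K&-C_K\end{bmatrix}}_{\mathbf L}\begin{bmatrix}x\\u\\y\\\xi\end{bmatrix}=\begin{bmatrix}qw\\\zeta\\0\\0\end{bmatrix}.\tag{4}$$
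We call the last two block rows the *controller rows*. If $\chi$ is the closed-loop characteristic polynomial, then $\det\mathbf L=\pm q^{\deg\chi}\chi$. Hence (3) stabilizes (2) if and only if $\mathbf L^{-1}$ is stable.

**Lemma II.3.** Let (3), with TFM $\mathbf K$, be stabilizing, and put $\gamma=\|\mathbf L^{-1}\|$. Let $\mathbf D$ be stable and supported on the controller rows and the $\xi$-columns, with $\|\mathbf D\|\le1/(2\gamma)$. Then $(\mathbf L+\mathbf D)^{-1}$ is stable and has norm at most $2\gamma$. The closed-loop map $\mathbf H'$ defined by $\mathbf L+\mathbf D$ satisfies
$$\|q^{-1}(\mathbf H'-\mathbf H(\mathbf K))\|\le2\gamma^2(1+\|A_K\|+\|B_K\|)\|\mathbf D\|.$$

*Proof.* The first claim follows from the Neumann series. For the second, use
$$(\mathbf L+\mathbf D)^{-1}-\mathbf L^{-1}=-(\mathbf L+\mathbf D)^{-1}\mathbf D\mathbf L^{-1}.$$
The matrix $\mathbf D$ acts only on $\xi$, and $\xi=q(\bar A_K\xi+B_Ky)$ in the unperturbed loop. ∎

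**Definition II.4.** A stabilizing controller (3), with TFM $\mathbf K$, can be *simulated with range $r$* if, for every $\varepsilon>0$, some stabilizing NRF pair of range $r$ has a TFM $\mathbf K_\varepsilon$ satisfying
$$\|q^{-1}(\mathbf H(\mathbf K_\varepsilon)-\mathbf H(\mathbf K))\|\le\varepsilon.\tag{5}$$

By (1), this gives convergence in both $\mathcal H_\infty$ and $\mathcal H_2$. The range must stay fixed as $\varepsilon\to0$, which truncation does not achieve in general.

## III. Simulating State Exchange via NRF Implementation

### A. Hiding States in Commands

Partition the nodes into *tiles*. For a tile $T$, define:

- $m_T$, the number of its commands;
- $e_T$, the number of its state components that appear in equations outside $T$ (*exported* components);
- $i_T$, the number of outside state components that appear in its equations (*imported* components).

**Theorem III.1.** Let (3) be stabilizing. Suppose that every tile has diameter at most $d$ and satisfies
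$$e_T+i_T\le m_T.\tag{6}$$
Then:

**(a)** The controller can be simulated with range $2d+2$.

**(b)** If $C_K$ has range 0, the simulating pairs have strictly proper $\mathbf\Phi$.

**(c)** Let $\beta$ bound the node degrees, the tile sizes, the dimensions of $u,y,\xi$ at each node, the norms of the matrices in (3), and $\|\mathbf L^{-1}\|$. The pairs can be chosen so that the McMillan degree of each row, and the closed-loop $\mathcal H_\infty$ gain from $\delta_u$ to $(x,u,y)$, are bounded in terms of $\beta$ and $\varepsilon$ only.

*Proof.* See the Appendix. ∎

The mechanism is as follows. The commands of $T$ are driven by nearby measurements and by only $i_T$ other signals. They therefore obey at least $m_T-i_T$ independent relations that involve no state, and any nearby node can evaluate their residuals. We make $e_T$ of these residuals equal to $\eta$ times the exported states, instead of zero. For small $\eta$ the closed loop barely changes, and the neighbors recover those states exactly.

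**Remark III.2.** Decoding divides by $\eta$, so higher accuracy requires more precise communication. Point (c) says that the required precision does not deteriorate with $N$. The theorem economizes on range and on the kinds of signal sent. It makes no claim about the total traffic when signals are relayed hop by hop.

### B. The Networks That Allow Simulation

For a $k$-exchange controller, $e_T+i_T\le2k|\partial T|$ and $m_T\ge|T|$. Thus (6) follows from
$$2k|\partial T|\le|T|.\tag{7}$$

**Definition III.3.** A class of graphs *contains deep binary trees* if there is an $s$ with the following property. For every $h$, the complete binary tree of depth $h$ maps injectively into some graph of the class, with adjacent vertices sent to nodes at distance at most $s$.

**Theorem III.4.** Let $\mathfrak G$ be a class of finite graphs of uniformly bounded degree, closed under node deletion.

**(a)** Suppose that $\mathfrak G$ contains no deep binary trees. For every $k$ there is an $r$ such that, on every graph of $\mathfrak G$ and for every plant, every stabilizing $k$-exchange controller can be simulated with range $r$.

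**(b)** Suppose that $\mathfrak G$ contains deep binary trees. There is a $k$ such that, for every $r$, some graph of $\mathfrak G$ carries a stable $k$-exchange controller $\mathbf K$ with
$$\|\mathbf K\|=1,\qquad\|\mathbf K'-\mathbf K\|\ge1\tag{8}$$
for every stable $\mathbf K'$ that has an NRF pair of range $r$. This controller has one command, at most $k$ states and at most $k$ measurements per node.

*Proof.* See the Appendix. ∎

For a stable plant with $B=O$ and $C=O$, the controller is itself a block of $\mathbf H$. So (8) rules out simulation: in the feedforward problem of making $u$ follow $\mathbf K\zeta$, no NRF of range $r$ improves on $u=0$.

Case (a) includes every class with a uniform subexponential bound on the size of balls, since an embedded tree forces $|\mathcal N(v,sh)|\ge2^h$.

### C. The Rate of Exchange

**Theorem III.5.** On a $\nu$-doubling graph, there are tiles of diameter at most $10\lceil4\nu^8k\rceil$ that satisfy (7). Hence every stabilizing $k$-exchange controller can be simulated with range $20\lceil4\nu^8k\rceil+2$.

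Conversely, on a grid of maximum degree $\Delta$ with sufficiently long sides, some stable $\Delta(r+1)$-exchange controller satisfies (8) for range $r$.

*Proof.* See the Appendix. ∎

## IV. Near-Centralized Performance

This section is in continuous time. Given $Q\succeq0$, consider the LQG cost
$$J(\mathbf K)=\|\operatorname{diag}(Q^{1/2},I)\,\mathbf H(\mathbf K)\|_2^2,$$
and let $J^\star$ be its minimum over all stabilizing controllers.

**Assumption IV.1.** The graph is $\nu$-doubling, and $x,u,y$ each have at most $n_0$ components per node. The matrices $A,Q$ have range 1, and $B,C$ have range 0. The equations
$$A^\top P+PA-PBB^\top P+Q=O,\qquad AP_o+P_oA^\top-P_oC^\top CP_o+I=O$$
have stabilizing solutions. Put $A_c=A-BB^\top P$ and $A_o=A-P_oC^\top C$. For some $\kappa\ge2$ and $0<\varphi\le\pi/4$, the norms of $A,B,C,Q,P,P_o,A_c,A_o$ are at most $\kappa$, and
$$\|(\lambda I-A_c)^{-1}\|\le\kappa,\qquad\|(\lambda I-A_o)^{-1}\|\le\kappa$$
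on the closed sector $|\arg\lambda|\le\pi/2+\varphi$.

Thus the optimal poles have damping ratio at least $\sin\varphi$, while their time scales may spread from $1/\kappa$ to $\kappa$. In the *state-feedback case*, $C=I$, only the $w$-columns of $\mathbf H$ enter $J$, and the conditions on $P_o,A_o$ are dropped.

We first show that multiplication by $P$ amounts, approximately, to solving a nearest-neighbor linear system with few unknowns per node.

**Lemma IV.2.** Under Assumption IV.1, let $0<\delta<1$. There are an invertible real matrix $M$ of range 1, and matrices $S_1,S_2$ of range 0 and norm 1, such that
$$\|S_2M^{-1}S_1-P\|\le\delta.$$
The matrix $M$ has $O(n_0\varphi^{-1}\log\kappa\,\log(\kappa/\delta))$ rows and columns per node. Both $\|M\|$ and $\|M^{-1}\|$ are bounded in terms of $\kappa,\varphi,\delta$ only. The same holds for $P_o$.

*Proof.* See the Appendix. ∎

**Theorem IV.3.** Under Assumption IV.1, for every $0<\varepsilon<1$ there is a stabilizing NRF pair with strictly proper $\mathbf\Phi$, with cost $J\le J^\star+\varepsilon N$, and with range at most
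$$c(\nu,n_0)\,\varphi^{-1}\log\kappa\,\log(\kappa/\varepsilon).\tag{9}$$
The McMillan degrees of its rows and the closed-loop gain from $\delta_u$ are bounded in terms of $\nu,n_0,\kappa,\varphi,\varepsilon$ only. The same holds in the state-feedback case.

*Proof.* See the Appendix. ∎

**Remark IV.4.** For fixed $\kappa$ and $\varphi$, (9) has the same order in $\varepsilon$ as the truncation bounds of [6], [7]. The improvement lies in the dependence on $\kappa$, and it may be lost for lightly damped loops. The construction uses fast controller modes, which is why it is stated in continuous time. We do not claim that the gain from $\delta_u$ grows slowly with $\kappa$.

## V. Example: A String of Integrators

Let $\mathcal G$ be a path with $N$ nodes, and consider the state-feedback problem
$$\dot x=u+w,\qquad x^\top Qx=\sum_{i=0}^N(x_{i+1}-x_i)^2,\qquad x_0=x_{N+1}=0.$$
Call a stabilizing controller *accurate* if $J\le J^\star+1/N$. Let $\mathbf T=(\lambda I-\mathbf K)^{-1}$ be its closed-loop map from $w$ to $x$.

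**Theorem V.1.** As $N\to\infty$:

**(a)** The least range of an accurate stabilizing NRF pair is $\Theta(\log^2N)$.

**(b)** If a controller of any order is accurate, and either $\mathbf K$ or $\mathbf T$ has range $r$, then $r=\Omega(N^{2/3})$.

*Proof.* See the Appendix. ∎

**Remark V.2.** Point (b) covers truncated gains and exactly localized SLS designs. It also covers the convex program in Section III-D of [1] when the DCF is diagonal. In the notation of [1], that program gives $\mathbf T=\mathbf N\mathbf Y_{\mathbf Q}$, where $\mathbf Y_{\mathbf Q}$ has the range of $\mathbf\Phi$. Fixing the natural DCF of this decoupled plant therefore raises the required range from polylogarithmic to polynomial.

## VI. Conclusion

When every node issues a command, state exchange can be traded for a bounded increase in range, with arbitrarily small loss of nominal performance. Among bounded-degree classes closed under node deletion, the only exceptions are those containing deep binary trees. For well-damped continuous-time problems on doubling graphs, this gives near-centralized NRFs whose range is polylogarithmic in the conditioning. The optimal trade-off between range and sensitivity to communication errors remains open.

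## Appendix

### Proof of Theorem III.1

The proof has five parts. Parts (I) and (II) construct a state-free law, part (III) puts it in NRF form, part (IV) proves stability, and part (V) proves the uniform bounds.

**(I) Elimination within a tile.** Call a state component *private* if it is not exported, and let $T$ have $p_T$ of them. The controller rows belonging to $T$ form a matrix $[\mathbf E_T\ \ \mathbf W_T]$ of polynomials in $q$, with $p_T+e_T+m_T$ rows. Here $\mathbf E_T$ acts on $(u,y)$. It involves only commands in $T$ and measurements in $\mathcal N(T,1)$. The matrix $\mathbf W_T$ acts on the private, exported and imported components, in that order.

Since $\mathbb R[q]$ is Euclidean, there is a matrix $\mathbf U_T$, invertible over $\mathbb R[q]$, such that $\mathbf U_T\mathbf W_T$ is upper triangular. Its rows after the first $p_T$ vanish in the private columns. Its last $m_T-i_T$ rows vanish entirely, and $m_T-i_T\ge e_T$ by (6).

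Split the transformed rows into the first $p_T$, the next $m_T$ and the last $e_T$. Collect each group over all tiles, and let $\mathbf U$ be the resulting global row transformation. On the variables $((u,y),\xi^{\rm exp},\xi^{\rm priv})$, the controller rows become the case $\eta=0$ of
$$\begin{bmatrix}\mathbf E_1&\mathbf W_1&\mathbf\Lambda\\\mathbf E_2&\mathbf W_2&O\\\mathbf E_3&-\eta I&O\end{bmatrix}.\tag{10}$$
Here $\mathbf\Lambda=\operatorname{diag}(\mathbf\Lambda_T)$ is square. The block $-\eta I$ pairs the last $e_T$ rows of each tile with that tile's exported components.

**(II) Encoding and decoding.** Let $\mathbf L_\eta$ be $\mathbf L$ with its controller rows replaced by $\mathbf U^{-1}$ times (10). Then $\mathbf L_\eta-\mathbf L$ is supported on the controller rows and the $\xi$-columns, and has norm at most $\eta\|\mathbf U^{-1}\|$. By Lemma II.3, for all small $\eta>0$ the inverse of $\mathbf L_\eta$ is stable, and its closed-loop map satisfies the bound in (5).

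The last block row of (10) gives $\xi^{\rm exp}=\eta^{-1}\mathbf E_3(u,y)$. Substitution into the second gives $\hat{\mathbf Y}u=\hat{\mathbf X}y$, where
$$[\hat{\mathbf Y}\ \ -\hat{\mathbf X}]=\mathbf E_2+\eta^{-1}\mathbf W_2\mathbf E_3.\tag{11}$$
Let $\mathbf L'$ be the square matrix formed by the plant rows and (11), acting on $(x,u,y)$. Since $\det\mathbf U$ is a nonzero constant, block elimination yields
$$\det\mathbf L_\eta=c\,\det\mathbf\Lambda\,\det\mathbf L'$$
for a constant $c\ne0$. Hence $1/\det\mathbf L'=c\det\mathbf\Lambda/\det\mathbf L_\eta$ is stable, and so is $(\mathbf L')^{-1}$. Every solution of the loop equations for $\mathbf L_\eta$ solves those for $\mathbf L'$. By uniqueness, the two loops have the same map from $(w,\zeta)$ to $(x,u)$.

A row of (11) belonging to $T$ combines rows from $T$ and from tiles adjacent to $T$. It therefore involves only signals within distance $d+1+d+1$ of any node of $T$.

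**(III) Normalization.** Let $Z_T$ be the diagonal block of $\hat{\mathbf Y}(\infty)$ belonging to $T$. Consider the square submatrix of (10), at $\lambda=\infty$, formed by the rows of $T$ and the columns of the commands and states of $T$. For $\eta=0$ it equals, up to permutations,
$$\mathbf U_T(\infty)\begin{bmatrix}O&I\\I&-(C_K)_{TT}\end{bmatrix},$$
which is invertible. It therefore remains invertible for small $\eta$. The commands of $T$ occur only in the rows of (10) belonging to $T$. So, for $\eta>0$, the determinant of this submatrix is $\pm\eta^{e_T}\det\mathbf\Lambda_T(\infty)\det Z_T$. Thus $Z_T$ is invertible.

Put $Z=\operatorname{diag}(Z_T)$ and $[\mathbf Y\ \ \mathbf X]=Z^{-1}[\hat{\mathbf Y}\ \ \hat{\mathbf X}]$. The diagonal part $\mathbf Y^{\rm diag}$ equals $I$ at infinity. As in [1], define
$$\mathbf\Phi=I-(\mathbf Y^{\rm diag})^{-1}\mathbf Y,\qquad\mathbf\Gamma=(\mathbf Y^{\rm diag})^{-1}\mathbf X.$$
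This is an NRF pair of range $2d+2$, since $Z^{-1}$ mixes rows only within tiles. It is well-posed because $\det\hat{\mathbf Y}(\infty)=\pm\det\mathbf L'(\infty)\ne0$.

If $C_K$ has range 0, the imported columns of $\mathbf W_T$ vanish at infinity. Then $\hat{\mathbf Y}(\infty)=Z$, so $\mathbf\Phi(\infty)=O$. This proves (b).

**(IV) Stability of the row realizations.** Let $\chi_a$ be the characteristic polynomial of a stabilizable and detectable realization of row $a$ of $[\mathbf\Phi\ \ \mathbf\Gamma]$. Let $n$ be the order of the plant. Up to nonzero constant factors, the closed-loop characteristic polynomial equals
$$\det(\lambda I-A)\det(I-\mathbf\Phi-\mathbf\Gamma\mathbf G)\prod_a\chi_a,\quad\text{and hence}\quad q^{-n}\det\mathbf L'\prod_a\frac{\chi_a}{\mathbf Y_{aa}}.$$
The factor $q^{-n}\det\mathbf L'$ has no zero at a finite unstable point.

Row $a$ is a stable row divided by $\mathbf Y_{aa}$. For a single row, the multiplicity of a pole is its largest order among the entries. So every unstable root of $\chi_a$ is a zero of $\mathbf Y_{aa}$ of at least the same multiplicity, and $\chi_a/\mathbf Y_{aa}$ has no unstable zero either. The closed loop is therefore asymptotically stable, which proves (a).

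**(V) Uniform bounds.** Before the construction, round the entries of $A_K$ and $C_K$ toward zero to multiples of a mesh $h$. This creates no nonzero entry, so (6) persists. The numbers of nonzero entries per row and per column are bounded in terms of $\beta$. By Lemma II.3, some $h=h(\beta,\varepsilon)$ uses at most half the tolerance in (5) and keeps $\|\mathbf L^{-1}\|\le2\beta$.

The command and state columns of a tile, with their labeling, now range over a finite list determined by $\beta$ and $\varepsilon$. Fix one $\mathbf U_T$ for each item of the list. A single $\eta=\eta(\beta,\varepsilon)$ then works in parts (II) and (III), and the blocks $Z_T$ also range over a finite list. Hence the norms of $\mathbf U^{\pm1},Z^{\pm1},\mathbf Y$, and the degrees in $q$ of $\mathbf Y,\mathbf X$, are bounded in terms of $\beta$ and $\varepsilon$. This bounds the McMillan degrees of the rows.

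With communication errors, the controller equation is
$$\hat{\mathbf Y}u-\hat{\mathbf X}y=Z(\mathbf Y^{\rm diag}-\mathbf Y)\delta_u.$$
This places a forcing term in the second block row of (10). The gain from $\delta_u$ is therefore at most $2\|\mathbf L_\eta^{-1}\|\|\mathbf U^{-1}\|\|Z\|\|\mathbf Y\|$, where $\|\mathbf L_\eta^{-1}\|\le4\beta$. ∎

### An Isoperimetric Obstruction

**Lemma A.1.** Let the degrees be at most $\Delta$, and let $S=\mathcal N(v,r)$. Suppose that $|F|\le c|\partial F|$ for all $F\subseteq S$, where $c$ is an integer. Then some stable $c\Delta$-exchange controller satisfies (8) for range $r$. It has one command, at most $c\Delta$ states and at most $c\Delta$ measurements per node.

*Proof.* Supply one unit of flow at every node of $S$, give every edge capacity $c$, and make all nodes outside $S$ sinks. Every cut has capacity $|S\setminus F|+c|\partial F|\ge|S|$, for some $F\subseteq S$. By the integral max-flow min-cut theorem, each $i\in S$ has a simple path to a node outside $S$, with every edge on at most $c$ paths. Every node then lies on at most $c\Delta$ paths.

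Place a separate measurement at the far end of each path. Relay it back to $i$ through one first-order filter $q$ at each node of the path, and let the result be $u_i$. Set all other commands to zero. Each row of $\mathbf K$ indexed by $S$ has one nonzero entry, a power of $q$, and these entries lie in distinct columns. Thus $\|\mathbf K\|=1$. These rows are orthonormal at the boundary point $\lambda_0$ where $q=1$.

Let a stable $\mathbf K'$ have an NRF pair of range $r$. Row $v$ of $I-\mathbf\Phi$ is nonzero and supported in $S$. Row $v$ of $\mathbf\Gamma$ vanishes, since all measurements lie outside $S$. By $(I-\mathbf\Phi)\mathbf K'=\mathbf\Gamma$, the rows of $\mathbf K'$ indexed by $S$ are dependent over $\mathbb R(\lambda)$, and hence at $\lambda_0$. A unit row vector annihilating them at $\lambda_0$ shows that $\|\mathbf K'-\mathbf K\|\ge1$. ∎

### Proof of Theorem III.4

Let $\Delta\ge2$ bound the degrees. Call a nonempty set $F$ *$\theta$-Følner* if $|\partial F|\le\theta|F|$. A nonempty set that is not $\theta$-Følner satisfies
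$$|\mathcal N(F,1)|\ge(1+\theta/\Delta)|F|.\tag{12}$$
Parts (I)–(IV) prove (a) by constructing tiles of bounded diameter that satisfy (7). Part (V) proves (b).

**(I) Small Følner sets exist everywhere.** We claim that for every $\theta>0$ there is a $\rho(\theta)$ such that every ball of that radius, in every graph of $\mathfrak G$, contains a $\theta$-Følner set.

Choose $s$ with $(1+\theta/\Delta)^s\ge3$, and suppose that $\mathcal N(v,\rho)$ contains no such set. By (12), every $F\subseteq\mathcal N(v,\rho-s)$ satisfies $|\mathcal N(F,s)\setminus\{v\}|\ge2|F|$. Hall's theorem assigns to each node of $\mathcal N(v,\rho-s)$ two children within distance $s$, all distinct and different from $v$. Every node has at most one parent, and $v$ has none. The descendants of $v$ therefore contain an injective copy of the binary tree of depth $\lfloor\rho/s\rfloor$. The hypothesis of (a) bounds $\rho$.

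**(II) Every set has a Følner enlargement.** We claim that for every $\theta>0$ there is an $R(\theta)$ such that every nonempty $S$ lies in a $\theta$-Følner subset of $\mathcal N(S,R(\theta))$.

Put $\rho=\rho(\theta/2)$, and choose $j$ with $(1+\theta/\Delta)^j\ge2\Delta^{2\rho+2}/\theta$. If some $\mathcal N(S,l)$ with $l<j$ is $\theta$-Følner, we are done. Otherwise, choose a maximal set of nodes in $\mathcal N(S,j)$ with disjoint $\rho$-balls. By (12), it has at least
$$|\mathcal N(S,j)|/\Delta^{2\rho+1}\ge2\Delta|S|/\theta$$
members. Take a $(\theta/2)$-Følner set in each of these balls, and let $F$ be their union. Then
$$|\partial(F\cup S)|\le\tfrac\theta2|F|+\Delta|S|\le\theta|F|.$$
So $R(\theta)=j+\rho$ works.

**(III) A maximum packing leaves little uncovered.** Put $t=6\Delta k$, $\theta=1/(3t+3)$ and $\rho=\rho(\theta^2)$. Call a set *good* if it is $\theta$-Følner and has diameter at most $2\rho$. Choose a disjoint family of good sets that covers as many nodes as possible, and let $X$ be the uncovered set.

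Let $F$ be any set of nodes. Apply (I), with parameter $\theta^2$, to the graph induced by $F$. Remove the set obtained and repeat. This is allowed because $\mathfrak G$ is closed under node deletion. It partitions $F$ into pieces of diameter at most $2\rho$, with at most $\theta^2|F|$ edges between pieces. The sizes of their boundaries in $\mathcal G$ sum to at most $2\theta^2|F|+|\partial F|$. The pieces that are not good thus contain at most $2\theta|F|+|\partial F|/\theta$ nodes.

Replace all members of the family that meet $F$ by the good pieces. A node outside $F$ that loses its cover lies within distance $2\rho$ of the inner end of an edge of $\partial F$. There are at most $\Delta^{2\rho+1}|\partial F|$ such nodes. Maximality gives
$$|F\cap X|\le2\theta|F|+c_1|\partial F|,\qquad c_1=\theta^{-1}+\Delta^{2\rho+1}.\tag{13}$$

**(IV) Absorbing the remainder.** Put $R=R(\theta/c_1)$. For a nonempty $S\subseteq X$, let $F\subseteq\mathcal N(S,R)$ be its enlargement from (II). By (13), $|S|\le|F\cap X|\le3\theta|F|$. Hence
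$$|F\setminus X|\ge(1-3\theta)|F|\ge t|S|.$$
Give each member $T$ of the family the capacity $\lceil|T|/t\rceil$. The members within distance $R$ of $S$ then have total capacity at least $|S|$. Hall's theorem assigns every node of $X$ to a member within distance $R$, respecting these capacities.

A member that receives a node has nonempty boundary, so $|T|\ge1/\theta>t$. It therefore receives at most $2|T|/t$ nodes. The enlarged member has diameter at most $2\rho+2R$, and its boundary has size at most
$$(\theta+2\Delta/t)|T|\le3\Delta|T|/t=|T|/(2k).$$
The enlarged members partition the nodes and satisfy (7). Theorem III.1 now proves (a).

**(V) Deep trees give an obstruction.** Fix $r$. Let $f$ embed a binary tree of depth $\Delta^{r+1}$ as in Definition III.3, and let $v$ be the image of the root. By injectivity, some level of the tree has no image in $\mathcal N(v,r)$. Truncate the tree at that level.

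For each remaining tree edge, fix a path of length at most $s$ between the images of its ends. Let $\mathcal G'\in\mathfrak G$ be induced by the nodes of these paths, and let $S$ be the ball of radius $r$ about $v$ in $\mathcal G'$. Then $S$ contains no image of a leaf.

The *descent* of a non-leaf vertex goes to its left child and then always to the right child, until it reaches a leaf. Different descents share no tree edge. Each node $i\in S$ lies on the path of some tree edge, with upper end $a$. Route $i$ along that path to $f(a)$, and then along the paths of the descent of $a$. Every route ends outside $S$.

Each $a$ serves at most $2s+1$ nodes. The path of a tree edge is used by the routes of at most two vertices $a$. By injectivity, a graph edge lies on the paths of at most $2\Delta^{s+1}$ tree edges. So every graph edge lies on at most $c=4(2s+1)\Delta^{s+1}$ routes.

Every route that starts in $F\subseteq S$ crosses $\partial F$, so $|F|\le c|\partial F|$ in $\mathcal G'$. Lemma A.1 proves (b) with $k=c\Delta$, which is independent of $r$. ∎

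### Proof of Theorem III.5

Put $t=\lceil4\nu^8k\rceil$. Choose a maximal set of centers at mutual distances greater than $4t$, and order it. Concentric balls of different radii have disjoint edge boundaries. Each center $a$ therefore has an inner ball of radius in $[t,2t)$ and an outer ball of radius in $[4t,5t)$, each with at most $\nu|\mathcal N(a,5t)|/t$ boundary edges.

The inner balls are disjoint, and the outer balls cover the graph. Assign each inner ball to its center. Assign every other node to the first center whose outer ball contains it. The resulting tile $T_a$ contains $\mathcal N(a,t)$ and has diameter at most $10t$.

Every edge of $\partial T_a$ lies on the boundary of an inner or outer ball whose center $b$ is within $10t$ of $a$. The balls $\mathcal N(b,t)$ are disjoint, so summing over these centers gives
$$|\partial T_a|\le\frac{2\nu}t\sum_b|\mathcal N(b,5t)|\le\frac{2\nu^4}t|\mathcal N(a,11t)|\le\frac{2\nu^8}t|T_a|.$$
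This proves (7), and Theorem III.1 applies.

For the converse, take a ball $S$ of radius $r$ away from the border of the grid. Each line parallel to the first axis that meets $F\subseteq S$ contains at most $2r+1$ nodes of $F$ and at least two edges of $\partial F$. Lemma A.1 applies with $c=r+1$. ∎

### Proof of Lemma IV.2

**(I) A boundary value problem.** Let
$$\mathcal H=\begin{bmatrix}A&-BB^\top\\-Q&-A^\top\end{bmatrix},$$
and take shifts $\mu_1,\dots,\mu_\ell\in[1/(4\kappa),4\kappa]$. Given a real vector $a$, consider complex unknowns $z_j=(x_j,p_j)$, $0\le j\le\ell$, subject to
$$x_0=a,\qquad(\mathcal H-\mu_jI)z_j=(\mathcal H+\mu_jI)z_{j-1},\qquad p_\ell=\mathrm i\,x_\ell.\tag{14}$$
Separating real and imaginary parts gives a square real system $M\vartheta=S_1a$ of range 1, with at most $4(\ell+1)n_0$ unknowns per node. Let $S_2$ select $\operatorname{Re}p_0$.

Put
$$\pi_j=p_j-Px_j,\qquad R_j=(A_c-\mu_jI)^{-1},\qquad V_j=I+2\mu_jR_j.$$
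In the coordinates $(x,\pi)$, the Riccati equation turns $\mathcal H$ into
$$\begin{bmatrix}A_c&-BB^\top\\O&-A_c^\top\end{bmatrix}.$$
The recursion in (14) becomes
$$\pi_{j-1}=V_j^\top\pi_j,\qquad x_j=V_jx_{j-1}-2\mu_jR_jBB^\top R_j^\top\pi_j.$$
With $\Pi_j=V_\ell\cdots V_{j+1}$, we obtain $\pi_j=\Pi_j^\top\pi_\ell$ and $x_\ell=\Pi_0a-\Omega\pi_\ell$, where
$$\Omega=\sum_{j=1}^\ell2\mu_j\Pi_jR_jBB^\top R_j^\top\Pi_j^\top$$
is real and symmetric. The terminal condition becomes
$$\big((\mathrm iI-P)^{-1}+\Omega\big)\pi_\ell=\Pi_0a.$$
The matrix on the left is a Hermitian matrix minus $\mathrm i(I+P^2)^{-1}$. It is therefore invertible, and its inverse has norm at most $1+\kappa^2$. Thus $M$ is invertible. Since $p_0-Pa=\Pi_0^\top\pi_\ell$,
$$\|S_2M^{-1}S_1-P\|\le(1+\kappa^2)\|\Pi_0\|^2.\tag{15}$$

With arbitrary right-hand sides in (14), the same elimination uses only these bounded matrices, and $\|R_j\|\le\kappa$. So $\|M^{-1}\|$, like $\|M\|$, is bounded in terms of $\kappa$ and $\ell$.

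**(II) Choice of shifts.** We have $\Pi_0=b(A_c)$, where $b(\lambda)=\prod_j(\lambda+\mu_j)/(\lambda-\mu_j)$. The spectrum of $A_c$ lies in the interior of
$$\Sigma=\{\lambda:\ |\arg(-\lambda)|\le\pi/2-\varphi,\ \ 1/(2\kappa)\le|\lambda|\le2\kappa\}.$$
On the boundary of $\Sigma$ the resolvent has norm at most $2\kappa$. This follows from Assumption IV.1 on the rays and from Neumann series on the arcs. The boundary has length at most $4\pi\kappa$, so Cauchy's formula gives $\|\Pi_0\|\le4\kappa^2\max_\Sigma|b|$.

Use every power of two in $[1/(4\kappa),4\kappa]$ as a shift, $\ell'$ times each. On $\Sigma$, all factors of $b$ have modulus at most one. For each $\lambda\in\Sigma$, some shift $\mu$ is within a factor two of $|\lambda|$, and then
$$\Big|\frac{\lambda+\mu}{\lambda-\mu}\Big|^2=1-\frac{4\mu|\operatorname{Re}\lambda|}{|\lambda-\mu|^2}\le1-\frac89\sin\varphi\le e^{-\varphi/2}.$$
The right side of (15) is thus at most $32\kappa^6e^{-\varphi\ell'/2}$. Take $\ell'=\lceil2\varphi^{-1}\log(32\kappa^6/\delta)\rceil$, so that $\ell=O(\ell'\log\kappa)$.

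For $P_o$, replace $(A,B,Q)$ by $(A^\top,C^\top,I)$. ∎

### Proof of Theorem IV.3

**(I) Approximate gains.** Let $\hat P,\hat P_o$ be the approximations from Lemma IV.2, and let $\mathbf K_1$ be the controller
$$\dot{\hat x}=A\hat x+Bu+\hat P_oC^\top(y-C\hat x),\qquad u=-B^\top\hat P\hat x.\tag{16}$$
With the exact matrices $P,P_o$, this is the optimal controller $\mathbf K^\star$ [19]. Its closed-loop state matrix $\mathcal A$ is block triangular in the coordinates $(x,x-\hat x)$, with diagonal blocks $A_c,A_o$. Hence $\|q^{-1}(\lambda I-\mathcal A)^{-1}\|\le\kappa^{O(1)}$.

The approximation changes the closed-loop state-space matrices by at most $\kappa^{O(1)}\delta$. For $\delta$ below a fixed negative power of $\kappa$, the Neumann series shows that the loop stays stable, that the resolvent bound at most doubles, and that
$$\|q^{-1}(\mathbf H(\mathbf K_1)-\mathbf H(\mathbf K^\star))\|\le\kappa^{O(1)}\delta.$$
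By (1), choosing $\delta=\varepsilon/(n_0\kappa^{c_0})$ with a large absolute constant $c_0$ gives $J(\mathbf K_1)\le J^\star+\varepsilon N/3$.

**(II) Distributed solvers.** In this part, $c$ denotes constants that depend only on $n_0,\kappa,\varphi,\varepsilon$. Replace each of the two maps $a\mapsto S_2M^{-1}S_1a$ in (16) by the stable filter
$$\tau\dot\vartheta=-M^\top(M\vartheta-S_1a),\qquad\text{with output }S_2\vartheta,$$
and call the resulting controller $\mathbf K_2$. The error of such a filter is
$$-S_2\,\tau\lambda(\tau\lambda I+M^\top M)^{-1}M^{-1}S_1.$$
For $\operatorname{Re}\lambda\ge0$, its norm is at most $c\min(1,\tau|\lambda|)$.

In the loop with $\mathbf K_1$, the map from errors at the two filter outputs to the two filter inputs has norm at most $c|q(\lambda)|$. Since $|q|\min(1,\tau|\lambda|)\le\tau$, the small-gain theorem shows that $\mathbf K_2$ is stabilizing for $\tau\le1/c$.

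The noise $\zeta$ feeds directly only into the filter for $P_o$, and only the filter for $P$ feeds directly into $u$. Every path from $(w,\zeta)$ to $(x,u)$ therefore passes through the dynamics of $(x,\hat x)$, which gives
$$\|(\mathbf H(\mathbf K_2)-\mathbf H(\mathbf K_1))(\lambda)\|\le c|q(\lambda)|\min(1,\tau|\lambda|).$$
Integration over frequency yields $\|\mathbf H(\mathbf K_2)-\mathbf H(\mathbf K_1)\|_2^2\le cN\tau$. Since $J(\mathbf K_1)\le cN$, we can fix $\tau$, independently of $N$, so that $J(\mathbf K_2)\le J^\star+2\varepsilon N/3$.

The same small-gain estimate, with additive inputs in all the loop equations, bounds $\|\mathbf L^{-1}\|$ for $\mathbf K_2$ independently of $N$. The norms of its realization are bounded in the same way.

**(III) Removing the state exchange.** Join all pairs of nodes at distance at most two. The new graph is $\nu^2$-doubling. On it, $\mathbf K_2$ is a $k$-exchange controller whose matrix $C_K$ has range 0, with
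$$k=O(n_0\varphi^{-1}\log\kappa\,\log(\kappa/\delta)).$$
Apply Theorem III.1 with the tiles of Theorem III.5. By (1), a tolerance in (5) that is independent of $N$ raises the cost by at most $\varepsilon N/3$. The range in $\mathcal G$ is at most twice the range in the new graph, which gives (9). Points (b) and (c) of Theorem III.1 give the remaining claims.

In the state-feedback case, replace (16) by $u=-B^\top\hat Py$ and repeat the argument with one filter, retaining only the $w$-columns in the cost estimates. ∎

### Proof of Theorem V.1

Here $P=Q^{1/2}$ and $A_c=-P$, and the eigenvalues of $P$ lie in $[2/(N+1),2]$. Assumption IV.1 holds with $\nu=4$, $n_0=1$, $\varphi=\pi/4$ and $\kappa=N+4$. Theorem IV.3, with $\varepsilon=N^{-2}$, gives the upper bound in (a). We now prove the lower bounds.

**(I) Accurate controllers are close to $-P$ at $\lambda=1$.** The map from $w$ to $u$ is $\lambda\mathbf T-I$. Completion of squares gives
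$$J-J^\star=\|(\lambda I+P)\mathbf T-I\|_2^2.$$
By the Cauchy–Schwarz inequality for the Laplace integral, the matrix $E=(I+P)\mathbf T(1)-I$ has Frobenius norm $\|E\|_F\le N^{-1/2}$. For $N\ge4$ it follows that $\mathbf K(1)=I-(I+E)^{-1}(I+P)$ is finite, and
$$\|\mathbf T(1)-(I+P)^{-1}\|_F\le N^{-1/2},\qquad\|\mathbf K(1)+P\|_F\le6N^{-1/2}.\tag{17}$$

The Fourier coefficients of $2|\sin(\theta/2)|$ are $\alpha(n)=-1/(\pi(n^2-1/4))$. Extending vectors to odd sequences of period $2N+2$ gives
$$P_{ij}=\sum_{l\in\mathbb Z}\big[\alpha(i-j+l(2N+2))-\alpha(i+j+l(2N+2))\big].$$
Consequently,
$$P_{ij}=\alpha(i-j)+O(N^{-2})\qquad\text{for }N/4\le i,j\le3N/4.\tag{18}$$

**(II) Proof of (b).** Write $Q=2I-W$, where $W$ is the adjacency matrix. The binomial series for $(I-W/2)^{1/2}$ shows that the off-diagonal entries of $P$ are nonpositive. So $2I-P$ is entrywise nonnegative, and
$$(I+P)^{-1}=\tfrac13\sum_{l\ge0}\big((2I-P)/3\big)^l$$
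has off-diagonal entries at least $|P_{ij}|/9$. If $\mathbf K$ or $\mathbf T$ has range $r$, then (17) gives
$$\sum_{|i-j|>r}P_{ij}^2\le81/N.$$

We may assume that $(r+1)/N$ is below a small absolute constant, since otherwise there is nothing to prove. By (18), there are then $\Omega(N(r+1))$ pairs with $r<|i-j|\le2r+1$ and $|P_{ij}|=\Omega((r+1)^{-2})$. Hence $N(r+1)^{-3}=O(1/N)$, which proves (b).

**(III) Lower bound in (a).** Let an accurate pair have range $r$, and put $g=r+1$. Suppose, for a contradiction, that $\sqrt g\le(\ln N)/50$ and $N$ is large.

Put $s=\lfloor N/2\rfloor$. The first $s-r$ rows of $I-\mathbf\Phi$ are independent over $\mathbb R(\lambda)$ and supported on the first $s$ columns. The same rows of $\mathbf\Gamma$ vanish beyond column $s$. So the block of $\mathbf K$ with rows $i\le s$ and columns $j>s$ has rank at most $r$, and this remains true at $\lambda=1$.

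Let $h=g^{-1/2}$, $n_1=1$ and $t_a=n_a-3/4$. Choose $n_{a+1}$ as the least integer with $t_{a+1}\ge e^ht_a$. Then $t_{a+1}\le e^ht_a+1$, so $t_g\le ge^{\sqrt g}$ and $n_g\le\sqrt N$. By the rank bound, the $g\times g$ matrix
$$\Xi_{ab}=\pi\sum_{j=n_b}^{\lfloor\sqrt N\rfloor}\mathbf K(1)_{s+1-n_a,\ s+j}$$
is singular. Use (17), (18) and the telescoping identity
$$-\pi\alpha(n)=\frac1{n-1/2}-\frac1{n+1/2}$$
to obtain
$$\Xi_{ab}=\frac1{t_a+t_b}+O(N^{-1/4}).$$
The positive definite Cauchy matrix $\mathcal C=[1/(t_a+t_b)]$ thus has least eigenvalue $O(gN^{-1/4})$.

On the other hand, Cauchy's determinant formula gives
$$(\mathcal C^{-1})_{aa}=2t_a\prod_{b\ne a}\Big(\frac{t_a+t_b}{t_a-t_b}\Big)^2\le2t_g\prod_{j\ge1}\coth^4(jh/2)\le2t_ge^{\pi^2/h}.$$
The last step uses $\int_0^\infty\ln\coth(x/2)\,dx=\pi^2/4$. So $\operatorname{tr}\mathcal C^{-1}\le2g^2e^{11\sqrt g}$. Comparing the two estimates gives
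$$N^{1/4}=O(g^3e^{11\sqrt g})=O(N^{0.22}\ln^6N),$$
which is false for large $N$. Hence $r=\Omega(\log^2N)$. ∎
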